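\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}_{\mathcal{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title[Lower bounds for verification theorems]{Lower bounds for verification theorems for jump diffusions with partial information and infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93E20; Secondary 49K45, 49N15, 60J76}
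\keywords{Optimal control; Maximum principle; Verification theorem; Partial information; Infinite horizon; Duality gap}

\begin{abstract}
We ask whether the concavity assumption in the sufficient maximum principle with partial information can be avoided by using verification functionals of order $k$, which couple the values of the state in $k$ scenarios. We construct a scalar jump system with bounded controls, random coefficients, a bounded Lipschitz reward and a suitable subfiltration, for which every such functional overestimates the value by at least $c(\log k)^{-6}$. With unbounded controls the error need not tend to zero. For a bounded control in an $L$-Lipschitz drift, with additive noise, a bounded Lipschitz reward discounted at rate $\rho$, and observation of an independent part of the noise, the worst-case error is of exact order $k^{-\min(1,\rho/L)/2}$, with an extra factor $\log k$ when $\rho=L$.
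\end{abstract}

\maketitle

\section{Introduction}

We are concerned with maximizing
\[
J(u)=E\Big[\int_0^\infty f(t,X(t),u(t),\omega)\,dt\Big]
\]
when $X$ is a jump diffusion and $u$ must be predictable with respect to a subfiltration $\cE_t\subset\cF_t$. Haadem, {\O}ksendal and Proske \cite[Theorem 4.1]{HOP} proved a verification theorem for this problem; see \cite{BO} for a finite horizon. It says that a control which maximizes the conditional Hamiltonian and satisfies a transversality condition is optimal, provided that the Hamiltonian is concave. They point out that dynamic programming is not available for a general subfiltration. This leaves the question whether some other verification theorem can do without concavity.

Their proof rests on the linear functional $\xi\mapsto E[\hat p(t)^T\xi]$ of the state, where $\hat p$ is the adjoint process. Under full information one removes concavity by passing to $E[\varphi(t,\xi,\omega)]$ with $\varphi$ nonlinear. This is the method of Krotov functions and of the Hamilton--Jacobi--Bellman equation, and it loses nothing; see \cite{Krotov,Vinter,FV,Peng} and, for recent duality results, \cite{BdF}.

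Under partial information it is natural to allow also conditional variances, higher conditional moments, and in general any functional that couples the values of the state in $k$ scenarios. We say that such functionals have \emph{order} $k$. Let $V$ be the value of the problem and let $V_k$ be the best upper bound that they certify. A verification theorem of order $k$ can prove a control optimal only if $V_k=V$. We prove the following.

\begin{enumerate}
\item There is one scalar problem, with linear jump dynamics, controls in $[-1,1]$, a bounded Lipschitz reward and a suitable subfiltration, such that
\[
V_k-V\ge c(\log k)^{-6}\qquad\text{for all }k\ge2 .
\]
It has an optimal control, which no functional of finite order can verify. Accuracy $\varepsilon$ requires order at least $\exp(c'\varepsilon^{-1/6})$.
\item With $\R$ as control set there is a planar bilinear system with a linear reward whose value is as small as we please, while every $V_k$ equals the trivial bound $1$.
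\item Suppose that a bounded control acts only on an $L$-Lipschitz drift, the noise is additive, the reward is bounded, Lipschitz and discounted at rate $\rho$, and the controller observes an independent part of the noise. Then the largest possible value of $V_k-V$ is of exact order
\[
k^{-1/2}\ \ (\rho>L),\qquad k^{-1/2}\log k\ \ (\rho=L),\qquad k^{-\rho/(2L)}\ \ (\rho<L).
\]
\end{enumerate}
The lower bounds assume no regularity of the functionals. The coefficients in our examples are random and discontinuous in time, as is allowed in \cite{HOP}.

For partially observed systems there are dynamic programming, verification and duality theorems in terms of functions of the whole conditional law \cite{BCFP,CF,BBST}. We do not know of an earlier lower bound on the order that is needed. The upper bound in (3) estimates the bias of a sample average approximation. On a finite horizon, consistency of such approximations is studied in \cite{PRG}, and the rate $k^{-1/2}$ is obtained for smooth control-affine systems in \cite{MM}. Our proof of that bound combines a contraction principle with Gronwall's lemma, as is done for residual networks in \cite{EMW}. The main content of (3) is that, in the worst case, no other functional of order $k$ does better.

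The lower bounds use ideas from complexity theory. Our notion of order is modelled on that of Minsky and Papert \cite{MP}, and its duality with locally indistinguishable distributions is familiar there \cite{BIVW}. The construction for (1) combines Shamir's secret sharing \cite{Shamir} with the sum-check protocol \cite{LFKN}; compare \cite{GR}. Graphs of large girth and random parity constraints, which we use for (2) and (3), are standard sources of integrality gaps \cite{FK,Sch}.

Section 2 contains the definitions, and Section 3 shows that order one suffices in the concave case and under full information. We prove (1) in Section 4, give the example (2) in Section 5, and prove (3) in Section 6.

\section{Preliminaries}

Let $B$ be a Brownian motion and $\tilde N(dz,dt)=N(dz,dt)-\nu(dz)dt$ an independent compensated Poisson random measure on $(\Omega,\cF,\{\cF_t\},P)$. The state $X=X^u$ solves
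\begin{equation}\label{state}
\begin{split}
dX(t)&=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dB(t)\\
&\quad+\int\theta(t,X(t-),u(t),z)\,\tilde N(dz,dt),\qquad X(0)=x_0\in\R^n .
\end{split}
\end{equation}
The coefficients and $f$ may depend predictably on $\omega$. Given $\cE_t\subset\cF_t$ and $U\subset\R^m$, let $\cA$ be the set of bounded $\cE_t$-predictable processes with values in $U$. We assume existence and pathwise uniqueness for \eqref{state}, and that $E\int_0^\infty|f(t,X^u(t),u(t))|\,dt<\infty$ for $u\in\cA$. Put $V=\sup_{u\in\cA}J(u)$.

Let $\cD_s$ be the set of random variables
\[
\xi=\sum_{i=1}^r\one_{A_i}X^{u_i}(s),
\]
where $A_1,\dots,A_r$ is an $\cF_s$-measurable partition of $\Omega$ and $u_i\in\cA$. For $u\in\cA$ let $X^{s,\xi,u}$ be the solution started from $\xi$ at time $s$. On $A_i$ it is the trajectory of the control that follows $u_i$ up to time $s$ and $u$ afterwards. In particular $X^{s,\xi,u}(t)\in\cD_t$. For $s\le t\le\infty$ we write
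\[
J_{s,t}(\xi,u)=E\Big[\int_s^t f(r,X^{s,\xi,u}(r),u(r))\,dr\Big].
\]

\begin{definition}
A \emph{verification functional} is a family of maps $\Phi_t:\cD_t\to\R$, $t\ge0$, such that for all $s\le t<\infty$, $\xi\in\cD_s$ and $u\in\cA$,
\begin{gather}
\Phi_s(\xi)\ge J_{s,t}(\xi,u)+\Phi_t\big(X^{s,\xi,u}(t)\big),\label{super}\\
\limsup_{t\to\infty}\Phi_t(X^u(t))\ge0.\label{tvc}
\end{gather}
\end{definition}

Taking $s=0$ and letting $t\to\infty$ gives $V\le\Phi_0(x_0)$.

\begin{remark}
Inequality \eqref{super} is what It\^o's formula yields from a hypothesis imposed pointwise in $(t,x,\omega)$, such as concavity of the Hamiltonian or a Bellman inequality. Such a hypothesis does not distinguish the elements of $\cD_s$ from the states $X^u(s)$. We ask for \eqref{super} only on $\cD_s$, so hypotheses that hold only on the states attainable in each scenario are covered too. As in \cite{HOP}, the transversality condition \eqref{tvc} concerns only admissible trajectories from $x_0$.
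\end{remark}

\begin{definition}
A map $\Psi:\cD_t\to\R$ has \emph{order at most $k$} if, for all $\xi,\xi'\in\cD_t$ and all disjoint $A_0,\dots,A_k\in\cF_t$,
\begin{equation}\label{order}
\sum_{S\subset\{0,\dots,k\}}(-1)^{|S|}\,\Psi\Big(\xi+(\xi'-\xi)\sum_{i\in S}\one_{A_i}\Big)=0 .
\end{equation}
For $k\ge1$, $V_k$ is the infimum of $\Phi_0(x_0)$ over all verification functionals for which every $\Phi_t$ has order at most $k$.
\end{definition}

Thus $V_1\ge V_2\ge\dots\ge V$. Every polynomial of degree at most $k$ in $\xi$ has order at most $k$. So does every functional
\[
\Psi(\xi)=\int_{\Omega^k}\varphi\big(\xi(\omega_1),\dots,\xi(\omega_k),\omega_1,\dots,\omega_k\big)\,Q(d\omega_1,\dots,d\omega_k),
\]
where $Q$ is any coupling of $k$ copies of $P$ and $\varphi$ is any kernel for which the integrals are finite. Indeed, $k$ points miss one of the sets $A_0,\dots,A_k$, so the terms of \eqref{order} cancel in pairs under the integral. Copies that are conditionally independent given $\cE_t$ produce the expectations of products of $k$ factors $E[\varphi_i(\xi,\omega)\mid\cE_t]$.

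Adjoining an uncontrolled process to the state, for instance a filter of the noise, does not change $V_k$.

\section{Existence of exact functionals of order one}

We first place the theorem of \cite{HOP} in this framework. Let $\hat u\in\cA$ and $\hat X=X^{\hat u}$. Let $(\hat p,\hat q,\hat r)$ solve the adjoint equation
\[
d\hat p(t)=-\nabla_xH(t,\hat X(t),\hat u(t))\,dt+\hat q(t)\,dB(t)+\int\hat r(t,z)\,\tilde N(dz,dt),
\]
where $H(t,x,u)=f+b^T\hat p+\operatorname{tr}(\sigma^T\hat q)+\int\theta^T\hat r\,\nu(dz)$.

\begin{proposition}[Concave Hamiltonian]
Suppose that $H$ is concave and differentiable in $(x,u)$, and that for every $u\in\cA$ the following hold.
\begin{enumerate}
\item[(a)] $E[\nabla_uH(t,\hat X(t),\hat u(t))^T(u(t)-\hat u(t))]\le0$ for a.e.\ $t$.
\item[(b)] In It\^o's formula for $\hat p^T(X^u-\hat X)$, the local martingale part is an $L^2$-bounded martingale and the drift is $dt\otimes dP$-integrable. The limit of this process as $t\to\infty$ has nonnegative expectation.
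\end{enumerate}
Then $V_1=V=J(\hat u)$.
\end{proposition}

\begin{remark}
Condition (a) is the consequence of the conditional maximum condition that is used in \cite{HOP}. Condition (b) is the transversality condition of that paper, together with the integrability used in its proof. The argument below is theirs.
\end{remark}

\begin{proof}
The functional
\[
\Phi_t(\xi)=E\big[\hat p(t)^T(\xi-\hat X(t))\big]+J_{t,\infty}(\hat X(t),\hat u)
\]
is affine, $\Phi_0(x_0)=J(\hat u)$, and (b) gives \eqref{tvc}. Let $Y=X^{s,\xi,u}$. Applying It\^o's formula on each set of the partition that defines $\xi$, we get
\begin{multline*}
J_{s,t}(\xi,u)+\Phi_t(Y(t))-\Phi_s(\xi)\\
=E\int_s^t\big[H(r,Y,u)-H(r,\hat X,\hat u)-\nabla_xH(r,\hat X,\hat u)^T(Y-\hat X)\big]\,dr .
\end{multline*}
By concavity the integrand is at most $\nabla_uH(r,\hat X,\hat u)^T(u-\hat u)$. Now (a) gives \eqref{super}.
\end{proof}

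\begin{proposition}[Full information]
If $\cE_t=\cF_t$ for all $t$ and $|f|\le e^{-\rho t}$ with $\rho>0$, then $V_1=V$.
\end{proposition}

\begin{proof}
The family $\Phi_t(\xi)=\sup_uJ_{t,\infty}(\xi,u)$ satisfies \eqref{super} and \eqref{tvc}, and $\Phi_0(x_0)=V$. Let $A_0,A_1\in\cF_t$ be disjoint. After time $t$ the control can be chosen separately on $A_0$ and on its complement. Hence $\Phi_t(\xi)$ is a sum of two suprema, one of which does not depend on the values of $\xi$ on $A_1$, while the other does not depend on its values on $A_0$. This gives \eqref{order} with $k=1$.
\end{proof}

\section{A lower bound with partial information and controlled jumps}

All our lower bounds come from the next lemma. It says that a functional of order $k$ must also bound the reward of a controller who may, at one time, exchange a family of states for another that looks the same on any $k$ cells of a partition. We write $\avg_\alpha$ for the mean over a finite index set.

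\begin{lemma}[Exchange of states]\label{exchange}
Let $k\ge1$ and let $A_1,\dots,A_r$ be an $\cF_s$-measurable partition. For $\alpha$ in a finite set let $u_\alpha,u'_\alpha\in\cA$ and let $\xi_\alpha$ be a random variable. Assume:
\begin{enumerate}
\item[(i)] For every union $A$ of at most $k$ cells, the families $(\one_AX^{u_\alpha}(s))_\alpha$ and $(\one_A\xi_\alpha)_\alpha$ coincide up to a permutation of the indices. (In particular $\xi_\alpha\in\cD_s$.)
\item[(ii)] Each trajectory $X^{s,\xi_\alpha,u'_\alpha}$ coincides, from some deterministic time on, with $X^u$ for some $u\in\cA$.
\end{enumerate}
Then
\[
V_k\ge\avg_\alpha J_{0,s}(x_0,u_\alpha)+\avg_\alpha J_{s,\infty}(\xi_\alpha,u'_\alpha).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be a verification functional of order at most $k$, and fix $\xi^0\in\cD_s$. For $\xi\in\cD_s$ and $S\subset\{1,\dots,r\}$ let $\xi^S$ equal $\xi$ on $\bigcup_{i\in S}A_i$ and $\xi^0$ elsewhere. By M\"obius inversion,
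\[
\Phi_s(\xi)=\sum_{T\subset\{1,\dots,r\}}\Delta_T(\xi),\qquad
\Delta_T(\xi)=\sum_{S\subset T}(-1)^{|T\setminus S|}\Phi_s(\xi^S).
\]
If $|T|>k$, choose $T_0\subset T$ with $k+1$ elements. For each fixed $S\setminus T_0$, the sum over $S\cap T_0$ vanishes by \eqref{order}, so $\Delta_T=0$. If $|T|\le k$, then $\Delta_T(\xi)$ depends only on the restriction of $\xi$ to at most $k$ cells. Hence (i) gives
\[
\avg_\alpha\Phi_s(X^{u_\alpha}(s))=\avg_\alpha\Phi_s(\xi_\alpha).
\]
By \eqref{super}, $\Phi_0(x_0)\ge J_{0,s}(x_0,u_\alpha)+\Phi_s(X^{u_\alpha}(s))$. By \eqref{super}, (ii) and \eqref{tvc}, $\Phi_s(\xi_\alpha)\ge J_{s,\infty}(\xi_\alpha,u'_\alpha)$. Averaging these two inequalities proves the lemma.
\end{proof}

In the rest of this section $\cF_t$ is generated by a scalar Brownian motion $B$ and a Poisson process $N$ of rate one.

\begin{theorem}[Logarithmic lower bound]\label{log}
For every $\rho>0$ there are a subfiltration $\cE_t$ and a scalar problem
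\[
dX(t)=u(t)\big(\mu(t)\,dt+\vartheta(t)\,dN(t)\big),\quad X(0)=0,\quad U=[-1,1],\quad f=e^{-\rho t}g(t,x,\omega),
\]
with the following properties. The processes $\mu,\vartheta$ are predictable with values in $[0,1]$, $|g|\le1$, and $g$ is $1$-Lipschitz in $x$. An optimal control exists, and for some $c>0$,
\[
V_k-V\ge\frac{c}{(\log k)^6}\qquad\text{for all }k\ge2 .
\]
\end{theorem}

\begin{remark}
The idea is as follows. An unobserved jump at time $\tau$ puts the number $u(\tau)$ into the state. A coin then decides whether the controller must steer this number to $0$ or to $1$ modulo a prime, while she learns $d$ digits of $\tau$ one at a time. No function $u$ allows her to be ready for both tasks. But the functions suited to the first task cannot be told from those suited to the second by fewer than $2^d$ of their values.
\end{remark}

\begin{remark}
We do not claim that the exponent $6$ is optimal, and we prove no upper bound for this class of problems.
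\end{remark}

\begin{proof}
\emph{Step 1: the problem.} Let $K$ be a function of $B(1)$ with $P(K=j)=2^{-j}$, $j\ge1$. Let $\tau$ be the first jump time of $N$ after time $1$, and put
\[
G=\{\tau\le2\},\qquad \chi=\one_{\{B(2)>B(1)\}},\qquad t_0=2+2\chi .
\]
The variables $K,\tau,\chi$ are independent. Put $\vartheta(t)=\one_{\{1<t\le\tau\wedge2\}}$. The process $\mu$ will vanish on $[0,2]$, so that $X(2)=u(\tau)\one_G$.

On $\{K=j\}$ let $d=2^j$, let $q$ be a prime with $2d<q<4d$, and let $\eta=1/(2dq^2)$. Divide $(1,2]$ into $(q-1)^d$ intervals of equal probability for $\tau$, and label them by the words $w\in\{1,\dots,q-1\}^d$. On $G$ let $W=(W_1,\dots,W_d)$ be the label of the interval containing $\tau$. Given $\{K=j\}\cap G$, the letters $W_i$ are independent and uniform. We write $w_{<i}=(w_1,\dots,w_{i-1})$.

On $G$, divide $(t_0,t_0+1]$ into $2d$ left-open slots of equal length, and set
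\[
\begin{array}{ll}
\mu=W_i/q&\text{in slot }2i-1,\quad 1\le i\le d,\\
g=-\dist(x,\eta\Z)&\text{in slot }2i,\quad 1\le i<d,\\
g=-\dist\big(x,\eta(\chi+q\Z)\big)&\text{in slot }2d,\\
\mu=1&\text{on }(t_0+1,t_0+2].
\end{array}
\]
In all other cases $\mu$ and $g$ are zero. The controller learns $K$ at time $1$, and $\chi$ and $\one_G$ at time $2$. On $G$ she learns $W_i$ at the end of slot $2i$. Let $\cE_t$ be generated by these observations.

On $\{K=j\}$ an admissible control is a deterministic function $v(t)$ for $t\in(1,2]$. On $\{K=j\}\cap G\cap\{\chi=a\}$ the state during slot $2i$ is therefore $\eta Y^a_i$, where
\begin{equation}\label{Y}
Y_i^a=\frac{v(\tau)}{\eta}+\sum_{l\le i}s^a(W_{<l})\,W_l .
\end{equation}
Here $s^a(W_{<l})\in[-q,q]$ is $q$ times the mean of the control over slot $2l-1$.

For fixed $s^0,s^1$, the expected reward given $\tau$ depends only on $W$ and $v(\tau)$. So we may take $v$ constant on each labelled interval. The problem on $\{K=j\}$ is then to maximize a continuous function on a finite-dimensional compact set. Combining the maximizers for all $j$ gives an optimal control $u^*$.

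\emph{Step 2: every admissible control incurs a loss.} Fix $u\in\cA$ and condition on $\{K=j\}\cap G$. Formula \eqref{Y} defines both $Y_i^0$ and $Y_i^1$ as functions of $\tau$. Their difference $D_i=Y_i^1-Y_i^0$ satisfies
\[
D_0=0,\qquad D_i=D_{i-1}+s_iW_i,
\]
where $D_{i-1}$ and $s_i$ are functions of $W_{<i}$. Put $\gamma=1/(3q)$, and call a real number a \emph{hit} if its distance from $1+q\Z$ is at most $\gamma$.

Suppose that $D=n+e$ with $n\in\Z$ and $|e|\le\gamma$, and that $D$ is not a hit. We claim that for every real $s$, at most one $y\in\{1,\dots,q-1\}$ makes $D+sy$ a hit. Otherwise there are $y\ne y'$ with
\[
D+sy=1+ql+e_1,\qquad D+sy'=1+ql'+e_2,
\]
where $l,l'\in\Z$ and $|e_1|,|e_2|\le\gamma$. Eliminating $s$ gives
\[
(y'-y)(n-1)-q(y'l-yl')=y'e_1-ye_2-(y'-y)e .
\]
The left side is an integer and the right side has modulus less than $3q\gamma=1$. So $q$ divides $(y'-y)(n-1)$, and hence divides $n-1$. Then $D$ is a hit, a contradiction.

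Consider the event that all $D_i$ are within $\gamma$ of $\Z$ and $D_d$ is a hit. Since $D_0$ is not a hit, we may apply the claim at the first hit. The event thus has probability at most $d/(q-1)\le1/2$. Outside it there are $i$ and $a$ such that $Y_i^a$ is at distance more than $\gamma/2$ from its target, which is $\Z$ for $i<d$ and $a+q\Z$ for $i=d$. The independent coin $\chi$ equals this $a$ with probability $1/2$. All slots end by time $5$, so the conditional expected reward is at most
\[
-\frac14\cdot\frac{\eta\gamma}{2}\cdot\frac{e^{-5\rho}}{2d}=-\frac{e^{-5\rho}}{96\,d^2q^3}.
\]
Since $P(\{K=j\}\cap G)=(1-e^{-1})/d$, there is $c_1>0$, depending only on $\rho$, with
\begin{equation}\label{loss}
E\Big[\one_{\{K=j\}}\int_0^\infty f(t,X^u(t))\,dt\Big]\le-c_1d^{-6}\qquad\text{for all }u\in\cA .
\end{equation}

\emph{Step 3: two families of functions.} Let $\alpha$ range over all maps from the words of length less than $d$ to $\{0,\dots,q-1\}$. For $a\in\{0,1\}$ define $F_{a,\alpha}(w)\in\{0,\dots,q-1\}$ by
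\[
F_{a,\alpha}(w)+\sum_{i=1}^d\alpha(w_{<i})\,w_i\equiv a\pmod q .
\]
We claim that for every residue $z$ and every set $T$ of fewer than $2^d$ words of length $d$, there is $\alpha^*$ with $\sum_i\alpha^*(w_{<i})w_i\equiv z$ for all $w\in T$.

We use induction on $d$, with $q$ fixed. For $d=0$ the set $T$ is empty. For $d\ge1$ there is a letter $y$ such that every other letter begins fewer than $2^{d-1}$ words of $T$. Choose $\alpha^*(\emptyset)$ with $\alpha^*(\emptyset)y\equiv z$, and let $\alpha^*$ vanish on the words that begin with $y$. For each $y'\ne y$ apply the induction hypothesis to the words of $T$ that begin with $y'$, with the residue $z-\alpha^*(\emptyset)y'$. This proves the claim. Taking $z=1$ and adding modulo $q$, we obtain
\begin{equation}\label{shift}
F_{1,\alpha+\alpha^*}=F_{0,\alpha}\quad\text{on }T,\quad\text{for every }\alpha .
\end{equation}

\emph{Step 4: the exchange.} Given $k\ge2$, take the least $j\ge1$ for which $d=2^j$ satisfies $2^d>k$. Then $d\le2\log_2k$. All controls below equal $u^*$ on $[0,1]$ and on $\{K\ne j\}$.

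On $\{K=j\}$ let $u_\alpha$ equal $\eta F_{0,\alpha}(w)$ on the interval labelled $w$, and $\alpha(W_{<i})/q$ in slot $2i-1$. If $\chi=0$, then \eqref{Y} shows that the state meets every target exactly. At the end of the last slot it is a function of $W$ of modulus at most $\eta(q+dq^2)\le1$. Since $W$ is then known, we let $u_\alpha$ bring the state to $0$ during $(3,4]$. Thus, on $\{K=j\}$, the reward up to time $4$ is zero and
\[
X^{u_\alpha}(4)=\eta F_{0,\alpha}(W)\,\one_{G\cap\{\chi=1\}} .
\]
Define $\xi_\alpha$ by the same formula with $F_{1,\alpha}$ on $\{K=j\}$, and by $X^{u^*}(4)$ elsewhere. Take as cells the events $\{K=j\}\cap G\cap\{\chi=1,\,W=w\}$ and the complement of their union. On that complement all the variables $X^{u_\alpha}(4)$ and $\xi_\alpha$ agree. So \eqref{shift} gives condition (i) of Lemma \ref{exchange} with $s=4$.

On $\{K=j\}\cap G\cap\{\chi=1\}$ let $u'_\alpha$ equal $\alpha(W_{<i})/q$ in slot $2i-1$. The state started from $\xi_\alpha$ meets every target exactly, and we let $u'_\alpha$ bring it to $0$ during $(5,6]$. From time $6$ on, this trajectory is that of the admissible control which vanishes on $\{K=j\}$ after time $1$. So (ii) holds. By Lemma \ref{exchange} and \eqref{loss},
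\[
V_k\ge E\Big[\one_{\{K\ne j\}}\int_0^\infty f(t,X^{u^*}(t))\,dt\Big]\ge V+c_1d^{-6}\ge V+c_1(2\log_2k)^{-6}. \qedhere
\]
\end{proof}

\section{An example with unbounded controls}

The applications in \cite[Section 5]{HOP} have bilinear dynamics and unbounded control sets. For systems with these two features, functionals of finite order may give nothing beyond the trivial bound. We identify $\R^2$ with $\mathbb C$.

\begin{theorem}[A gap that never closes]
Let $0<\varepsilon<1$, let $\cE_t$ be trivial and let $U=\R$. There is a real predictable process $\zeta$ with $|\zeta|\le1$ such that the problem
\[
dX(t)=\mathrm{i}\,u(t)\zeta(t)X(t)\,dt,\quad X(0)=1,\qquad f(t,x)=-\one_{(3,4]}(t)\operatorname{Re}x
\]
has $V\le\varepsilon$ and $V_k=1$ for every $k$.
\end{theorem}

\begin{proof}
By \cite{LPS}, for each prime $p\equiv1\pmod4$ there are finite $(p+1)$-regular graphs $\Gamma_1,\Gamma_2,\dots$ whose girths tend to infinity and whose adjacency eigenvalues are all at least $-2\sqrt p$. (These are the non-bipartite Ramanujan graphs.) Choose $p$ with $2\sqrt p/(p+1)\le\varepsilon$.

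Let $(a_j,a'_j)$ be a uniformly distributed oriented edge of $\Gamma_j$. We take these edges independent, and all of them functions of $B(1)$. Choose disjoint intervals $I_{j,v}\subset(0,1]$ of positive length, one for each $j$ and each vertex $v$ of $\Gamma_j$. Put
\[
\zeta(t)=\one_{\{a_j=v\}}-\one_{\{a'_j=v\}}\qquad\text{for }t\in(1+I_{j,v})\cup(2+I_{j,v}).
\]
Put $\zeta=1$ on $(4,5]$ and $\zeta=0$ at all other times.

Admissible controls are bounded and deterministic. Let $\phi_j(v)$ be the integral of such a control over $(1+I_{j,v})\cup(2+I_{j,v})$. These numbers are absolutely summable, and for $3\le t\le4$,
\[
E[X(t)]=\prod_jE\big[e^{\mathrm i\phi_j(a_j)}e^{-\mathrm i\phi_j(a'_j)}\big].
\]
The $j$th factor is a Rayleigh quotient of the adjacency matrix of $\Gamma_j$ divided by $p+1$, so it lies in $[-\varepsilon,1]$. This interval is closed under multiplication. Hence $V\le\varepsilon$.

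Given $k$, choose $j$ such that $\Gamma_j$ has girth greater than $k$. Let $\alpha$ range over the maps from its vertices to $\{0,1\}$. Let $u_\alpha=u'_\alpha$ equal $\pi\alpha(v)/|I_{j,v}|$ on $1+I_{j,v}$ and on $2+I_{j,v}$, equal $\pi$ on $(4,5]$, and vanish elsewhere. Then
\[
X^{u_\alpha}(2)=(-1)^{\alpha(a_j)+\alpha(a'_j)} .
\]
Put $\xi_\alpha=-X^{u_\alpha}(2)$, and partition $\Omega$ according to the value of $(a_j,a'_j)$. Any $k$ edges form a forest, which has a proper two-colouring $\alpha^*$. Extend $\alpha^*$ arbitrarily to all vertices. Adding it modulo $2$ is the permutation required in condition (i) of Lemma \ref{exchange}.

The trajectory started from $\xi_\alpha$ equals $-1$ on $[3,4]$. From time $5$ on it equals $1$, as does the trajectory of $u=0$. The lemma gives $V_k\ge1$. Finally $|X|=1$, so the constants $\Phi_t=\int_t^\infty\one_{(3,4]}(r)\,dr$ form a verification functional, and $V_k\le1$.
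\end{proof}

\section{The sharp rate for drift control}

Fix $\rho,L>0$ and $m\ge1$. Let $\mathcal P(\rho,L,m)$ be the class of problems, in any state dimension $n$, that satisfy the following assumptions.

\begin{enumerate}
\item[\textbf{A1}] The state equation is $dX(t)=b(t,X(t),u(t))\,dt+dZ(t)$, where the It\^o--L\'evy process $Z$ depends on neither the state nor the control. Moreover $U\subset[-1,1]^m$ is compact and $f=e^{-\rho t}g$.
\item[\textbf{A2}] The function $b(t,0,u)$ is bounded, $|g|\le1$, and for all $t$ and $\omega$,
\begin{align*}
|b(t,x,u)-b(t,x',u')|^2&\le L^2|x-x'|^2+|u-u'|^2,\\
|g(t,x,u)-g(t,x',u')|^2&\le|x-x'|^2+|u-u'|^2 .
\end{align*}
\item[\textbf{A3}] The probability space is the product of an observed and a hidden part. That is, $\Omega=\Omega^o\times\Omega^h$, $P=P^o\otimes P^h$, $\cF_t=\cF^o_t\otimes\cF^h_t$ and $\cE_t=\cF^o_t$, up to null sets.
\end{enumerate}

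Define
\[
\Lambda(y)=\int_0^\infty e^{-\rho t}\min(1,ye^{Lt})\,dt .
\]
This function is increasing and concave, and $\Lambda(0)=0$. Splitting the integral at $t=L^{-1}\log(1/y)$ shows that, for $0<y\le1$ and up to constants depending on $\rho$ and $L$,
\begin{equation}\label{Lambda}
\Lambda(y)\asymp
\begin{cases}
y,&\rho>L,\\
y\log(e/y),&\rho=L,\\
y^{\rho/L},&\rho<L.
\end{cases}
\end{equation}

\begin{theorem}[Sharp worst-case rate]\label{rate}
Let $C_0=m(1+1/L)$. There is $c=c(\rho,L)>0$ such that for all $k\ge1$,
\[
c\,\Lambda(k^{-1/2})\le\sup_{\mathcal P(\rho,L,m)}(V_k-V)\le2C_0\,\Lambda(k^{-1/2}).
\]
The lower bound holds for a problem, depending on $k$, with scalar state, scalar control and trivial $\cE_t$.
\end{theorem}

Under A1 the state equation can be solved for each $\omega$ and each measurable path $v:[0,\infty)\to U$. Let $R_t(y,v,\omega)$ be the integral of $f$ over $[t,\infty)$ along the solution started from $y$ at time $t$, and put $R(v,\omega)=R_0(x_0,v,\omega)$. The state and $R$ are continuous in $v\in L^1_{\mathrm{loc}}$, so suprema over paths may be taken over a countable set. Both halves of the theorem use the following estimate.

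\begin{lemma}[Correlation with random signs]\label{signs}
Let $\omega^1,\dots,\omega^k\in\Omega$ be fixed and let $\beta_1,\dots,\beta_k$ be independent uniform signs. Under A1 and A2,
\[
E_\beta\sup_v\frac1k\sum_{i=1}^k\beta_iR(v,\omega^i)\le\Lambda\big(C_0/\sqrt k\big).
\]
\end{lemma}

\begin{proof}
For a bounded set $S$ in a Euclidean space let $w(S)=E\sup_{x\in S}\langle\mathbf g,x\rangle$, where $\mathbf g$ is a standard Gaussian vector. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver} says that if one centred Gaussian process has increments no larger in $L^2$ than another, then its expected supremum is no larger. Therefore, if
\[
|F(x,a)-F(x',a')|^2\le c_1^2|x-x'|^2+c_2^2|a-a'|^2,
\]
comparison with $c_1\langle\mathbf g',x\rangle+c_2\langle\mathbf g'',a\rangle$, for independent $\mathbf g'$ and $\mathbf g''$, gives
\begin{equation}\label{SF}
w(F(S\times U))\le c_1w(S)+c_2w(U).
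\end{equation}

Let $S_t\subset\R^{nk}$ be the set of vectors $(X^v(t,\omega^i))_{i\le k}$ as $v$ varies. These sets are bounded, locally uniformly in $t$. Since $w$ is invariant under translations, the state equation and \eqref{SF} with $F(x,a)=(b(s,x_i,a,\omega^i))_{i\le k}$ give
\[
w(S_t)\le\int_0^t\big(L\,w(S_s)+\sqrt k\,w(U)\big)\,ds .
\]
By Gronwall's lemma, $w(S_t)\le\sqrt k\,w(U)(e^{Lt}-1)/L$. Also $w(U)\le m\sqrt{2/\pi}$.

Let $S'_t\subset\R^k$ be the set of vectors $(g(t,x_i,a,\omega^i))_{i\le k}$ with $x\in S_t$ and $a\in U$. By \eqref{SF},
\[
w(S'_t)\le w(S_t)+\sqrt k\,w(U)\le\sqrt{2/\pi}\,C_0\sqrt k\,e^{Lt}.
\]
Writing $\mathbf g_i=\beta_i|\mathbf g_i|$ and using Jensen's inequality, we get
\[
E_\beta\sup_{y\in S'_t}\frac1k\langle\beta,y\rangle\le\frac{\sqrt{\pi/2}}{k}\,w(S'_t)\le\frac{C_0e^{Lt}}{\sqrt k}.
\]
The left side is also at most $1$. Multiply by $e^{-\rho t}$ and integrate.
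\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{rate}]
On $\Omega^o\times(\Omega^h)^k$ with the product measure, write $\omega^i=(\omega^o,\omega^h_i)$ and let $\bar E$ denote expectation. Consider the $U$-valued processes $v$ that are measurable for the product of the $\cF^o_t$-predictable $\sigma$-field and $(\cF^h)^{\otimes k}$. Such a control knows all $k$ hidden scenarios in advance. Define
\[
\Phi_t(\xi)=\sup_v\bar E\Big[\frac1k\sum_{i=1}^kR_t\big(\xi(\omega^i),v,\omega^i\big)\Big].
\]
Each $\omega^i$ has law $P$. Using $u\in\cA$ on $(s,t]$ and an arbitrary $v$ afterwards therefore gives \eqref{super}. Since $|\Phi_t|\le e^{-\rho t}/\rho$, \eqref{tvc} holds.

Let $A_0,\dots,A_k\in\cF_t$ be disjoint. Let $G_j$ be the event that $j$ is the least index for which $A_j$ contains none of $\omega^1,\dots,\omega^k$. These events form a partition, measurable for $\cF^o_t\otimes(\cF^h)^{\otimes k}$. After time $t$ the control $v$ can be chosen separately on each of them. So $\Phi_t(\xi)$ is a sum of $k+1$ suprema, the $j$th of which does not depend on the values of $\xi$ on $A_j$. This proves \eqref{order}.

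For a path $v$ put $\bar R(v,\omega^o)=\int R(v,(\omega^o,\omega^h))\,P^h(d\omega^h)$. If we freeze $\omega^h_1,\dots,\omega^h_k$ in one of the processes $v$ above, we obtain an element of $\cA$. Hence $\bar E[\bar R(v,\omega^o)]\le V$, and
\[
\Phi_0(x_0)-V\le\bar E\sup_{\text{paths }v}\Big[\frac1k\sum_iR(v,\omega^i)-\bar R(v,\omega^o)\Big].
\]
Given $\omega^o$, the $\omega^i$ are independent and identically distributed. By the usual symmetrization with an independent sample, the right side is at most $2\bar EE_\beta\sup_v\frac1k\sum_i\beta_iR(v,\omega^i)$. Lemma \ref{signs} and the concavity of $\Lambda$ bound this by $2\Lambda(C_0/\sqrt k)\le2C_0\Lambda(k^{-1/2})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{rate}]
It suffices to treat $m=1$, with $U=[-1,1]$. Let $\lambda$ be a positive integer, to be chosen in terms of $\rho$ and $L$. Put
\[
M=44\lambda k,\qquad \ell=\lambda M,\qquad \delta=\frac1{8\sqrt M}.
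\]

\emph{Step 1: parities.} Given indices $j(i,l)\in\{1,\dots,M\}$ for $i\le\ell$ and $l\le4$, define
\[
n_i(\alpha)=\sum_{l=1}^4\alpha_{j(i,l)},\qquad e_i(\alpha)=(-1)^{n_i(\alpha)},\qquad\alpha\in\{0,1\}^M .
\]
We claim that the indices can be chosen so that, for uniform $\alpha$, any $k$ of the $e_i(\alpha)$ are independent uniform signs. It suffices that in every set of $s$ rows $i$, with $1\le s\le k$, some index occurs an odd number of times, because the product of the corresponding $e_i$ then has mean zero.

Choose the indices independently and uniformly. If a given set of $s$ rows fails, its $4s$ entries can be matched in equal pairs. This has probability at most $(4s-1)!!\,M^{-2s}\le(2s/M)^{2s}$. So the probability that some set fails is at most
\[
\sum_{s=1}^k\Big(\frac{e\ell}{s}\Big)^s\Big(\frac{2s}{M}\Big)^{2s}=\sum_{s=1}^k\Big(\frac{4e\lambda s}{M}\Big)^s\le\sum_{s\ge1}4^{-s}<1 .
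\]
We fix a good choice.

\emph{Step 2: controls.} Let $r_1,\dots,r_M$ be the Rademacher functions on $[0,1]$. Khintchine's inequality gives $\|\sum_ja_jr_j\|_{L^1}\ge|a|/\sqrt3$, while $|4\delta\sum_ja_j\alpha_j|\le|a|/2$. By the Hahn--Banach theorem there is $v_\alpha:[0,1]\to[-1,1]$ with $\int_0^1v_\alpha r_j\,dt=4\delta\alpha_j$ for all $j$. Put $\zeta_i=\frac14\sum_lr_{j(i,l)}$. Then $|\zeta_i|\le1$ and
\begin{equation}\label{write}
\int_0^1v_\alpha(t)\zeta_i(t)\,dt=\delta\,n_i(\alpha).
\end{equation}
We extend $v_\alpha$ and $\zeta_i$ with period one.

\emph{Step 3: the problem.} Let $h_t$ be the flow of the $L$-Lipschitz vector field $\psi(x)=(L\delta/\pi)\cos(\pi x/\delta)$. Since $\psi$ is even and $\psi(x+\delta)=-\psi(x)$,
\begin{equation}\label{flow}
h_{-t}(0)=-h_t(0),\qquad h_1(x+n\delta)-n\delta=h_{(-1)^n}(x)\quad(n\in\Z).
\end{equation}
By scaling, $h_2(0)=\kappa\delta$, where $\kappa\in(0,1/2)$ depends only on $L$. Choose $T<\infty$ with
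\[
\int_0^Te^{-\rho t}\min(1,\kappa\delta e^{Lt})\,dt\ge\tfrac12\Lambda(\kappa\delta).
\]
Let $I$ be a function of $B(1)$, uniform on $\{1,\dots,\ell\}$. Take $x_0=0$, $Z=0$ and $\cE_t$ trivial. Let $\Theta_1,\dots,\Theta_\ell$ be consecutive intervals of length $e^{LT}$ following time $7+T$. Define
\[
b(t,x,u)=
\begin{cases}
u\,\zeta_I(t),&t\in(1,2]\cup(3,5]\cup(6,7],\\
\psi(x),&t\in(2,3]\cup(5,6],\\
Lx,&t\in(7,7+T],\\
u\,\one_{\{I=i\}},&t\in\Theta_i,\\
0,&\text{otherwise.}
\end{cases}
\]
For $\beta\in\{-1,1\}^\ell$ let
\[
g(t,x)=\beta_I\min(|x|,1)\,\one_{(7,7+T]}(t).
\]
This problem belongs to $\mathcal P(\rho,L,1)$. We denote its values by $V^\beta$ and $V_k^\beta$.

The dynamics do not depend on $\beta$. Apply Lemma \ref{signs} to the problem with all $\beta_i=1$, using one scenario from each of the $\ell$ events $\{I=i\}$. This gives
\begin{equation}\label{true}
\avg_\beta V^\beta\le\Lambda\big(C_0/\sqrt\ell\big)=\Lambda\big(8C_0\delta/\sqrt\lambda\big).
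\end{equation}

\emph{Step 4: the exchange.} Let $u_\alpha$ equal $v_\alpha$ on $(1,2]\cup(4,5]$, equal $-v_\alpha$ on $(3,4]\cup(6,7]$, and vanish elsewhere. By \eqref{write} and \eqref{flow}, over each of the intervals $[1,4]$ and $[4,7]$ this control maps a state $x$ to $h_{e_I(\alpha)}(x)$. In particular $X^{u_\alpha}(4)=h_{e_I(\alpha)}(0)$. Put
\[
\xi_\alpha=h_{\beta_Ie_I(\alpha)}(0).
\]
By Step 1, condition (i) of Lemma \ref{exchange} holds with $s=4$ and the cells $\{I=i\}$.

Started from $\xi_\alpha$, the control $u_\alpha$ leads at time $7$ to the state $h_{(1+\beta_I)e_I(\alpha)}(0)$, whose modulus is $\kappa\delta\,\one_{\{\beta_I=1\}}$. At time $7+T$ the state is a function of $I$ of modulus at most $e^{LT}$. Let $u'_\alpha$ follow $u_\alpha$ until then, and bring the state on $\{I=i\}$ to $0$ during $\Theta_i$. The trajectory from $x_0$ with $u=0$ up to time $7+T$ can be brought to $0$ in the same way, so (ii) holds. Lemma \ref{exchange} gives
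\[
V_k^\beta\ge\tfrac12e^{-7\rho}\Lambda(\kappa\delta)\,P(\beta_I=1).
\]
Averaging over $\beta$ and using \eqref{true}, we find a $\beta$ with
\[
V_k^\beta-V^\beta\ge\tfrac14e^{-7\rho}\Lambda(\kappa\delta)-\Lambda\big(8C_0\delta/\sqrt\lambda\big).
\]
By \eqref{Lambda}, $\Lambda(ay)/\Lambda(y)\to0$ as $a\to0$, uniformly in $0<y\le1$. We can therefore fix $\lambda=\lambda(\rho,L)$ so that the last term is at most $\frac18e^{-7\rho}\Lambda(\kappa\delta)$ for every $k$. By the concavity of $\Lambda$,
\[
V_k^\beta-V^\beta\ge\tfrac18e^{-7\rho}\Lambda(\kappa\delta)\ge\frac{\kappa\,e^{-7\rho}}{64\sqrt{44\lambda}}\,\Lambda(k^{-1/2}). \qedhere
\]
\end{proof}

\end{document}
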